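# Optimal Sample Complexity of Fair-PAC Learning with Power-Mean Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair-PAC learner samples from each of $g$ groups and seeks a hypothesis with $\varepsilon$-optimal *welfare*, a weighted $p$-power-mean of the groups' expected utilities. Existing sample complexity bounds come from Hölder continuity and lack matching lower bounds. We determine the minimax rate over classes of a given size, for *every* $p\le1$ and *every* weights vector. For $p\le0$ the rate is exact up to absolute constants, and halves the known exponents. For $p>0$ it is exact up to constants depending only on $p$. When $0<p<1$, empirical welfare maximization is suboptimal, and with sufficiently many groups a debiased learner lowers the known $\varepsilon^{-2/p}$ bound to $\varepsilon^{-1/(2p)}$. The rates extend to classes of finite pseudo-dimension, up to polylogarithmic factors.

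## 1 INTRODUCTION

The axioms of cardinal welfare single out weighted power means with $p\le1$ as fair objectives. These objectives respond sharply to groups whose utility is near zero, which makes them hard to learn. The main theorem of Cousins [2023, thm. 4.4] quantifies this by estimating every utility to a common additive error and applying Hölder continuity. Its bounds grow exponentially as $p$ or the minimum weight $w$ approaches zero.

That argument leaves three resources unused. Small utilities have small variance, independent errors in different groups partly cancel, and the remaining bias can be reduced. We account for all three and prove matching lower bounds. The table shows per-group sample complexities for $N$ hypotheses and failure probability $\delta$, with $L\doteq\lceil\ln\frac N\delta\rceil$. Its first and last rows assume that $\varepsilon$ is small in terms of $p$.

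| Regime | Cousins [2023] | Optimal rate (section 4) |
|---|---|---|
| $p=-q<0$ | $w^{-2/q}\varepsilon^{-2}\ln\frac{gN}\delta$ | $(4w(1-w))^{-1/q}\varepsilon^{-2}L$ |
| $p=0$ | $(2/\varepsilon)^{2/w}\ln\frac{gN}\delta$ | $\varepsilon^{-1/w}\left(\ln\frac1\delta+\frac{w\ln N}{\ln(1/w)}\right)$ |
| $0<p<1$, equal weights | $\left(\frac2{p\varepsilon}\right)^{2/p}\ln\frac{gN}\delta$ | $\frac{L}{g\,\varepsilon^{\max(2,1/p)}}+\frac{\varepsilon^{-1/p}}{\ln(e+g/L)}+\varepsilon^{-1/(2p)}$ |

Proofs are collected in appx. A. We make four contributions.

1) Theorem 4.2 gives the sample complexity for $p\le0$ up to absolute constants, jointly in all parameters. It shows that exponential cost near the Nash welfare is unavoidable.
2) Theorem 4.3 gives the minimax error for $p>0$, using a learner that debiases each group according to the rank of its weight.
3) Theorem 4.5 transfers both results to infinite classes.
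4) Section 5 shows that neither empirical welfare maximization nor uniform convergence bounds alone can yield all of these rates.

## 2 RELATED WORK

Cousins [2021] introduces fair-PAC (FPAC) learning for malfare, and Cousins [2023], our closest predecessor, extends it to welfare. Cousins et al. [2024] sharpen per-group generalization bounds for malfare by localization.

In multi-agent bandits, Zhang et al. [2024] show that the regret for *unweighted* Nash welfare scales as $T^{(g-1)/g}$ up to logarithms, leaving a polynomial gap in the other parameters. This corresponds to our exponent $1/w$ at $p=0$ and $w=1/g$. We borrow their use of variance-sensitive bounds, and of hard instances in which all agents but one have utility 1. Pardeshi et al. [2026] study online allocation assuming Lipschitz welfare. Sarkar et al. [2026] give nearly tight regret bounds for negative power means taken over rounds rather than groups.

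For $p>0$ we use polynomial approximation and moment matching, as developed by Lepski et al. [1999] and Cai and Low [2011], and applied to entropy and power sums by Jiao et al. [2015] and Wu and Yang [2016]. The logarithmic gain over plug-in estimation is familiar from that work. Closest to our sampling model, Tian et al. [2017] and Vinayak et al. [2019] estimate an unweighted population of binomial parameters in Wasserstein distance. We require an approximation adapted to the singularity of $u^p$ at zero, arbitrary weights, and exponentially small failure probabilities.

## 3 ON THE SENSITIVITY OF POWER MEANS

Fix $g\ge2$ weights $w_1\ge\dots\ge w_g>0$ that sum to 1, and let $w\doteq w_g\le\frac12$. Utilities lie in $[0,1]$; for range $r$, replace $\varepsilon$ by $\varepsilon/r$. The welfare is
$$\mathrm W(\boldsymbol u)\doteq\mathrm M_p(\boldsymbol u;\boldsymbol w)=\Big(\sum_iw_iu_i^p\Big)^{1/p},$$
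read as $\prod_iu_i^{w_i}$ at $p=0$. It is continuous, monotone, concave, and homogeneous of degree one. Its *profile* is $f(x)\doteq\mathrm W(\langle1,\dots,1,x\rangle)$.

We measure perturbations by $I(v,u)\doteq v\ln\frac vu-v+u$. Constants $c,C$, and those hidden by $\asymp$, are positive and absolute. A subscript $p$ permits dependence on $p$ only.

### 3.1 Nonpositive Powers

Let $q\doteq-p\ge0$ and $0<\varepsilon\le\frac1{16}$. The profile has inverse $x_t\doteq\left(1+\frac{t^{-q}-1}w\right)^{-1/q}$, read as $t^{1/w}$ at $q=0$. Differentiation gives
$$\frac{\mathrm d\ln x_t}{\mathrm d\ln t}=\frac1{\pi(t)},\qquad\pi(t)\doteq w\Big(\frac t{x_t}\Big)^q=1-(1-w)t^q.\tag1$$
Since $\pi$ is nonincreasing, $\ln f(x)$ is concave in $\ln x$.

**Definition 3.1** (Critical Scales)**.** Let $w_{(k)}$ be the $k$th smallest weight, and define
$$\theta\doteq\min\{\tfrac12,\pi(\varepsilon)\},\qquad\kappa\doteq\ln\frac{x_\varepsilon}{x_{\theta\varepsilon}},\qquad\Lambda\doteq\max_{\varepsilon\le t\le1}\frac{t^2}{\varepsilon^2x_t},\qquad\Xi\doteq\max_{k\le\min\{g,e^{q\varepsilon}\}}\frac{\ln k}{\varepsilon^2w_{(k)}^{1/q}},$$
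with $\Xi=0$ if $e^{q\varepsilon}<2$.

By (1), the maximum in $\Lambda$ is attained at the least $\tau\ge\varepsilon$ with $\pi(\tau)\le\frac12$. Hence $\Lambda=1/x_\varepsilon$ if $\pi(\varepsilon)\le\frac12$, and $\Lambda=(4w(1-w))^{-1/q}\varepsilon^{-2}$ otherwise.

**Lemma 3.2** (Profile Estimates)**.** The critical scales obey

1) $\ln2\le\kappa\le\frac1\theta\ln\frac1\theta$;
2) $\Lambda\ge\varepsilon^{-1/\theta}$ and $\max\{1,\kappa\}\le16\theta^2\varepsilon^2\Lambda$;
3) $x_{(1-a\theta)\varepsilon}\ge(1-a)x_\varepsilon$ for $a\in[0,1]$; &
4) $x_{(1+2\theta)\varepsilon}\le e^4x_\varepsilon$.

The next lemma, a form of the Edmundson–Madansky inequality [Madansky, 1959], reduces questions about $g$ groups to questions about the profile. Let $\phi(v)\doteq(v^{-q}-1)/q$, read as $-\ln v$ at $q=0$.

**Lemma 3.3** (Extremality of the Lightest Group)**.** Suppose $\mathrm W(\boldsymbol v)=t>0$. Then each $v_i\ge x_t$. Moreover, if $\zeta(v)$ is a convex function of $\phi(v)$, such as $v^{-a}$ with $a\ge q$, then
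$$\sum_iw_i\zeta(v_i)\le w\zeta(x_t)+(1-w)\zeta(1).$$

The following replaces Hölder continuity. Its threshold must be close to $\varepsilon$, since halving $\varepsilon$ can multiply $\Lambda$ by $2^{1/w}$.

**Lemma 3.4** (Welfare Separation)**.** Suppose $\mathrm W(\boldsymbol v)-\mathrm W(\boldsymbol u)\ge(1-\frac\theta8)\varepsilon$. Then $\max_iI(v_i,u_i)\ge c\kappa/\Lambda$.

### 3.2 Positive Powers

For $0<p<1$, many groups can have utility near zero while welfare remains large, so their estimation biases accumulate. We can trade bias against the range of the estimator.

**Lemma 3.5** (Debiased Powers)**.** Suppose $0<p<1$ and integers $1\le k\le\frac{m+1}2$. There exists $\psi_k:\{0,\dots,m\}\to\mathbb R$ such that

1) $|\mathbb E\psi_k(X)-u^p|\le12(mk)^{-p}$ for all $u\in[0,1]$, where $X\sim\mathrm{Bin}(m,u)$; &
2) $|\psi_k(x)-(x/m)^p|\le Ce^{3k}m^{-p}$ for all $x$.

A dual construction limits what any estimator can achieve.

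**Lemma 3.6** (Indistinguishable Utilities)**.** Suppose $0<p<1$ and integers $1\le k\le m$. There exist priors $\nu_0,\nu_1$ on $[0,k/m]$ such that

1) $\mathbb E_{\nu_1}u^p-\mathbb E_{\nu_0}u^p\ge c_p(mk)^{-p}$; &
2) the mixtures $P_j\doteq\int\mathrm{Bin}(m,u)\,\mathrm d\nu_j$ obey $\mathrm{KL}(P_1\|P_0)\le e^{-2k}$, and coincide if $k=m$.

## 4 SHARPENING FAIR-PAC LEARNING

Group $i$ has distribution $\mathcal D_i$, and hypothesis $h\in\mathcal H$ gives it expected utility $u_i(h)\doteq\mathbb E_{\mathcal D_i}[\mathrm u\circ h]$. Empirical means over $m$ independent samples per group are written $\hat u_i(h)$. *Empirical welfare maximization* (EWM) returns a maximizer of $\mathrm W(\hat{\boldsymbol u}(h))$. Throughout, $N\ge2$ and $0<\delta\le\frac1{16}$, so $L\ge4$.

**Definition 4.1** (Minimax FPAC Complexity)**.** We say that $m$ samples *suffice* for error $\varepsilon$ if, for every utility function and every class with $|\mathcal H|\le N$, there is a learner that, for all $\mathcal D_{1:g}$,

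1) draws at most $m$ samples from each group; &
2) with probability at least $1-\delta$, returns $\hat h\in\mathcal H$ with $\mathrm W(\boldsymbol u(\hat h))\ge\sup_h\mathrm W(\boldsymbol u(h))-\varepsilon$.

Let $m^\star(\varepsilon)$ be the least such $m$, and $\varepsilon^\star(m)$ the infimum of such $\varepsilon$.

Learners may be randomized. Adaptive sampling is covered, since all $gm$ samples can be drawn in advance.

**Theorem 4.2** (Optimal FPAC Learning for $p\le0$)**.** Suppose $p\le0$ and $\varepsilon\le\frac1{16}$. Then
$$m^\star(\varepsilon)\asymp\Lambda\left(\ln\frac1\delta+\frac{\ln N}\kappa\right)+\Xi,$$
and EWM attains the upper bound.

At $p=0$ we have $\Lambda=\varepsilon^{-1/w}$, $\kappa=\frac1w\ln\frac1w$, and $\Xi=0$, which gives the second row of the table. The first row holds for $\varepsilon\le\min\{2^{-1/q},\frac1{2q}\}$. The term $\Xi$ is what remains of the union bound over groups. It vanishes unless the welfare is nearly egalitarian.

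For $p>0$, let $s\doteq\min\{p,\frac12\}$, $\eta\doteq\min\{1,\frac Lm\}$, and $\ell_i\doteq\min\{m,\,1+\ln\max(1,\frac iL)\}$. Define $\Phi(m,L)\doteq\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1\doteq w_1\left(\sqrt\eta+(1-w_1)^{\frac1p-1}\eta^s\right),\qquad\Phi_2\doteq\max_{\substack{\boldsymbol t\in[0,1]^g\\\|\boldsymbol t\|_1\le L/m}}\sum_{i\ge2}w_it_i^s,\qquad\Phi_3\doteq\sum_{i>L}\frac{w_i}{(m\ell_i)^p},$$
except that $\Phi_3\doteq0$ when $p=1$. These terms measure noise in the heaviest group, pooled noise in the other groups, and irreducible bias.

Our learner draws a uniform threshold $U\in[0,1]$ for each sample and replaces each utility by $\mathbb 1[\mathrm u\circ h>U]$. This preserves expectations and produces counts $X_i(h)\sim\mathrm{Bin}(m,u_i(h))$. It then maximizes
$$\hat{\mathrm W}(h)\doteq\left(w_1\Big(\frac{X_1(h)}m\Big)^p+\operatorname{clip}_{[0,1-w_1]}\sum_{i\ge2}w_i\,\psi_{\lceil\ell_i/12\rceil}(X_i(h))\right)^{1/p},\tag2$$
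with $\psi_k(x)\doteq x/m$ when $p=1$. Lighter groups receive stronger debiasing, as their added noise averages out.

**Theorem 4.3** (Optimal FPAC Learning for $p>0$)**.** Suppose $0<p\le1$ and $m\ge1$. Then

1) $\varepsilon^\star(m)\asymp_p\Phi(m,L)$; &
2) $\varepsilon^\star(m)\le\frac Cp(L/m)^s$.

Maximizing (2) attains both upper bounds.

**Corollary 4.4** (Equal Weights)**.** Suppose $0<p<1$, each $w_i=\frac1g$, and $\varepsilon\le c_p$. Then
$$m^\star(\varepsilon)\asymp_p\frac L{g\,\varepsilon^{\max(2,1/p)}}+\frac{\varepsilon^{-1/p}}{\ln(e+g/L)}+\varepsilon^{-1/(2p)}.$$

**Infinite Classes** Under the usual measurability conventions, pseudo-dimension can replace $\ln N$. For $p\le0$, let $\varepsilon_0\doteq\theta\varepsilon/4$ and $\gamma\doteq\varepsilon_0x_{\varepsilon_0}$. For $p>0$, let $\varepsilon_0\doteq\varepsilon/4$ and $\gamma\doteq(p\varepsilon_0)^{1/p}$.

**Theorem 4.5** (Finite Pseudo-Dimension)**.** Suppose $\mathrm u\circ\mathcal H$ has pseudo-dimension at most $d\ge1$, and $\varepsilon\le\frac1{16}$. Let $L_m\doteq\lceil d\ln\frac{gm}\gamma+\ln\frac1\delta\rceil$. Then $\mathcal H$ is FPAC learnable to error $\varepsilon$ from $m$ samples per group if

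1) $p\le0$ and $m\ge C(\Lambda L_m+\Xi)$; or
2) $p>0$ and $C_p\Phi(m,L_m)\le\varepsilon$.

A class of size $2^d$ has pseudo-dimension at most $d$, so our lower bounds apply with $N=2^d$. For $p\le0$, lemma 3.2 and (1) bound both $\kappa$ and $\ln\frac1\gamma$ by $C\ln^2\Lambda$. Theorem 4.5 is therefore tight up to factors polylogarithmic in $g$, $m$, and $1/\varepsilon$.

## 5 EXAMPLES

**EWM Is Suboptimal** Take $0<p<1$, equal weights, and $a\doteq4^{-1/(1-p)}$. Two hypotheses give utility 1 to all odd-indexed groups. In even-indexed groups, $h_1$ earns $\mathrm{Bernoulli}(\frac am)$ utility and $h_2$ earns the constant $\frac a{2m}$. Thus $h_1$ is better by at least $c_pm^{-p}$.

In these groups $\mathbb E[\hat u_i(h_1)^p]\le am^{-p}$, because $X^p\le X$ for integers $X\ge0$. By Markov's inequality, EWM selects $h_1$ with probability at most $a/(a/2)^p\le\frac12$. It therefore needs $c_p\varepsilon^{-1/p}$ samples for every $g$. For fixed $p<\frac12$, corollary 4.4 beats this by a factor of order $\ln(g/L)$, until at exponentially large $g$ the optimum is its square root.

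**Uniform Convergence Is Not Enough** Cousins [2023] assumes only a uniform convergence bound. Some finer measure of capacity, such as ours, is necessary to improve the exponents. Let $\mathcal H$ contain all binary classifiers on $n$ points. The lightest group earns $x\doteq n^{-1/2}$ for a correct prediction and 0 otherwise, while other groups always earn 1. Uniform convergence to error $\varepsilon$ takes $O(\varepsilon^{-2}\ln\frac1\delta)$ samples, independently of $n$.

Yet with $m<n/2$, on some realizable distribution, any given learner has classification error at least $\frac18$ with probability at least $\frac17$ [Shalev-Shwartz and Ben-David, 2014, thm. 5.1]. It then loses welfare $f(x)-f(\frac78x)$. For fixed $p$ and $w$, as $x\to0$, this has order $x^p$ for $0<p<1$, $x^w$ for $p=0$, and $xw^{-1/q}$ for $p<0$. Since $n=x^{-2}$, the original exponents reappear.

## 6 CONCLUSION

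We give matching upper and lower bounds for FPAC learning across the power-mean welfare spectrum. For $p\le0$, the lightest groups determine the cost, and EWM is optimal. For $0<p<1$, the whole weights vector matters, and optimal learning requires bias correction.

Our constants for $p>0$ are not matched uniformly as $p\to0$ or $p\to1$, and polylogarithmic gaps remain for infinite classes. We also leave aside the computational cost of maximizing (2).

## References

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

C. Cousins. An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*, 2021.

C. Cousins. Revisiting fair-PAC learning and the axioms of cardinal welfare. *AISTATS*, 2023.

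C. Cousins, I. E. Kumar, and S. Venkatasubramanian. To pool or not to pool: Analyzing the regularizing effects of group-fair training on shared models. *AISTATS*, 2024.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

A. Madansky. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 1959.

K. Pardeshi, S. Foubert, and A. Singh. Online social welfare function-based resource allocation. arXiv:2602.01400, 2026.

D. Sarkar, S. Dutta, and S. Ray Chowdhury. Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402, 2026.

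S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

M. Zhang, R. Deo-Campo Vuong, and H. Luo. No-regret learning for fair multi-agent social welfare optimization. arXiv:2405.20678, 2024.

# Appendices

## A Collected Proofs

Appendix A.1 proves the lemmata of section 3, and appendix A.2 proves the results of section 4.

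### A.1 Sensitivity of Power Means

**Proof of lemma 3.2.** On $(0,\varepsilon]$ we have $\theta\le\pi\le1$. Integrating (1) gives item 1. It also gives item 3, because $(1-a\theta)^{1/\theta}\ge1-a$.

For item 2, if $\theta=\frac12$, then taking $t=1$ shows $\Lambda\ge\varepsilon^{-2}$. Otherwise $\pi\le\theta$ on $[\varepsilon,1]$, so $\Lambda=1/x_\varepsilon\ge\varepsilon^{-1/\theta}$. In both cases $16\varepsilon^2\Lambda\ge16^{1/\theta-1}\ge\theta^{-4}$, since $2^{y-1}\ge y$ for $y\ge2$. Now use $\max\{1,\kappa\}\le\theta^{-2}$.

For item 4, the formula for $\pi$ gives $\pi(t^2)\le2\pi(t)$. Hence $\pi(2\varepsilon)\ge\pi(\sqrt\varepsilon)\ge\theta/2$, and $\ln(x_{(1+2\theta)\varepsilon}/x_\varepsilon)\le2\theta/(\theta/2)=4$. ∎

**Proof of lemma 3.3.** The numbers $\phi(v_i)$ are nonnegative, and $\sum_iw_i\phi(v_i)=\phi(t)=w\phi(x_t)$. As $w_i\ge w$, each lies in $[0,\phi(x_t)]$, so $v_i\ge x_t$. Bound the convex function by its chord over this interval, and average. ∎

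**Proof of lemma 3.4.** Let $t\doteq\mathrm W(\boldsymbol v)$. By lemma 3.2 item 3, $x_t\ge\frac78x_\varepsilon$.

*Case $\theta=\frac12$.* By monotonicity and homogeneity, some $i$ has $u_i/v_i\le\mathrm W(\boldsymbol u)/t\le1-\frac{15\varepsilon}{16t}$. Then
$$I(v_i,u_i)\ge\tfrac12v_i(1-u_i/v_i)^2\ge c\,x_t\varepsilon^2/t^2\ge\tfrac78c/\Lambda.$$
This suffices, since $\kappa\le2\ln2$.

*Case $\theta<\frac12$.* Here $\Lambda=1/x_\varepsilon$ and $\pi(\varepsilon)=\theta$. Suppose every $I(v_i,u_i)\le\xi\doteq c\kappa x_\varepsilon$, with $c$ small. If $b\doteq\ln(v_i/u_i)\ge0$, then $\xi/v_i\ge b-1+e^{-b}\ge\frac{b^2}{2+b}$. Thus for every $i$,
$$u_i\ge J(v_i),\qquad J(v)\doteq v\exp\left(-\xi/v-\sqrt{2\xi/v}\right).$$
The function $\phi\circ J$ is convex in $\phi$. For $q>0$, this holds because $J^{-q}$ expands as a nonnegative combination of powers $v^{-a}$ with $a\ge q$. For $q=0$, it holds because $\phi(J(v))=\phi(v)+\xi/v+\sqrt{2\xi/v}$. Lemma 3.3 therefore yields
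$$\mathrm W(\boldsymbol u)\ge\mathrm M_p\big(\langle J(x_t),J(1)\rangle;\langle w,1-w\rangle\big)\ge J(1)f(J(x_t))\ge f(J(x_t))-\tfrac{\theta\varepsilon}8.\tag3$$
The last step uses $\xi\le16c\theta^2\varepsilon^2$, from lemma 3.2 item 2.

Let $x\doteq\max\{x_t,x_\varepsilon\}$ and $y\doteq\sqrt{x_\varepsilon/x}\le1$. For small $c$ we have $\ln(x_t/J(x_t))\le\kappa y/20$. If $x\ne x_t$, then $y=1$ and $\ln(x/x_t)\le\ln\frac87\le\kappa/5$. In either case, $J(x_t)\ge xe^{-\kappa y/4}$.

As a function of log-utility, $\ln f$ is concave. It rises by $\ln\frac1\theta$ over $[\ln x_\varepsilon-\kappa,\ln x_\varepsilon]$, and has slope $\theta$ at $\ln x_\varepsilon$. With $B\doteq\frac14\ln\frac1\theta$, it follows that $f(J(x_t))\ge f(x)e^{-By}$ and $t\le f(x)\le\varepsilon y^{-2\theta}$. Consequently,
$$\frac{t-f(J(x_t))}\varepsilon\le y^{-2\theta}(1-e^{-By})\le B^{2\theta}(1-e^{-B})^{1-2\theta}\le(1+B)^{2\theta}(1-e^{-B})\le\exp(2\theta B-e^{-B}).$$
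Here we used $1-e^{-By}\le\min\{By,1-e^{-B}\}$ and $B\le(1+B)(1-e^{-B})$. Since $e^{-B}=\theta e^{3B}\ge\theta+3\theta B$, the right side is at most $e^{-\theta}\le1-\frac\theta2$. With (3), this gives $t-\mathrm W(\boldsymbol u)\le(1-\frac{3\theta}8)\varepsilon$, a contradiction. ∎

The next two proofs use the measure $\mathrm d\sigma(z)\doteq\frac{z^{p-1}\mathrm dz}{\Gamma(p)\Gamma(1-p)}$ on $(0,\infty)$. Beta and gamma integrals give
$$\int\frac u{u+z}\,\mathrm d\sigma=u^p,\qquad\int\frac{b^2}{(b+z)^2}\,\mathrm d\sigma=(1-p)b^p,\qquad\int e^{-z/b}\,\mathrm d\sigma=\frac{b^p}{\Gamma(1-p)}.\tag4$$

**Proof of lemma 3.5.** Let $a\doteq\frac{4k}m$ and $b\doteq\frac{12}{mk}$, and let $T_k$ be the Chebyshev polynomial. Define the degree-$m$ polynomial
$$Q(u)\doteq(1-u)^{m-k+1}\,\frac{1-T_k(1-2u/a)}{2k^2u/a}.$$
We claim that $u|Q(u)|\le\min\{u,b\}$ on $[0,1]$. For $u\le a$, this follows from $0\le1-T_k(1-2u/a)\le\min\{2,2k^2u/a\}$. For $y\doteq u/a>1$, the numerator has magnitude at most $2(4y)^k$, while $(1-u)^{m-k+1}\le e^{-2ky}$. As $4ye^{-2y}\le1$, we get $u|Q(u)|\le a/k^2\le\min\{u,b\}$.

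All derivatives of $T_k$ at 1 are nonnegative, with $T_k'(1)=k^2$ and $T_k''(1)=k^2(k^2-1)/3$. So for $z>0$,
$$Q(-z)\ge\left(1+\tfrac{mz}2\right)\left(1+\tfrac{(k^2-1)mz}{12k}\right)\ge1+\tfrac zb.$$
Now set $A_k(u)\doteq\int\frac u{u+z}\left(1-\frac{Q(u)}{Q(-z)}\right)\mathrm d\sigma(z)$. The integrand is a polynomial in $u$ of degree at most $m$, hence so is $A_k$. By (4), on $[0,1]$,
$$|u^p-A_k(u)|=u|Q(u)|\int\frac{\mathrm d\sigma(z)}{(u+z)Q(-z)}\le\int\frac{b^2\,\mathrm d\sigma(z)}{(b+z)^2}\le b^p.\tag5$$
Define $\psi_k$ by $A_k(u)=\sum_x\psi_k(x)\binom mxu^x(1-u)^{m-x}$. Item 1 is then (5).

For item 2, first take $k=1$. By (5), $A_1$ is the unique polynomial of degree at most $m$ that vanishes at 0 and equals $u^p+O((1-u)^m)$ near 1. Expanding $u^p=u^m(1+\frac{1-u}u)^{m-p}$ identifies it as $\sum_{j<m}\binom{m-p}ju^{m-j}(1-u)^j$. Hence $\psi_1(0)=0$, and $\psi_1(x)=\prod_{j=x+1}^m(1-\frac pj)$ for $x\ge1$. Since $(\frac{j-1}j)^p\le1-\frac pj\le(\frac j{j+1})^p$, telescoping gives $0\le\psi_1(x)-(x/m)^p\le m^{-p}$.

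For general $k$, (5) shows that $(1-u)^{m-k+1}$ divides $A_k-A_1$. Thus $A_k-A_1=(1-u)^mR(\frac u{1-u})$, where
$$R(z)=\sum_{x<k}\big(\psi_k(x)-\psi_1(x)\big)\binom mxz^x,$$
and $\psi_k(x)=\psi_1(x)$ for $x\ge k$. Again by (5), $|R|\le24e^km^{-p}$ on $[0,k/m]$.

V. A. Markov's inequality states that a polynomial of degree at most $n$, bounded by 1 on $[-1,1]$, has $j$th derivative bounded there by $T_n^{(j)}(1)$ [Borwein and Erdélyi, 1995]. After rescaling to $[0,1]$, each coefficient has magnitude at most $2^jT_n^{(j)}(1)/j!\le T_n(3)\le6^n$. Apply this to $R(kz/m)$, and use $\binom mx(k/m)^x\ge1$ for $x\le k$. We obtain $|\psi_k-\psi_1|\le24(6e)^km^{-p}$, and $6e<e^3$. ∎

**Proof of lemma 3.6.** We use quadratically spaced nodes, following the dual polynomial of Špalek [2008]. Let $b\doteq\frac1{50mk}$, $y_0\doteq b/2$, and $y_j\doteq bj^2$ for $1\le j\le k$. Let $\lambda_j\doteq\prod_{l\ne j}\frac{y_l}{y_l-y_j}$. By Lagrange interpolation, the signed measure $\mu$ with mass $\lambda_j$ at $y_j$ and mass $-1$ at 0 annihilates polynomials of degree at most $k$. For $j\ge1$,
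$$|\lambda_j|=\frac1{2j^2-1}\cdot\frac{2(k!)^2}{(k-j)!(k+j)!}\le\frac2{j^2}.$$
Since $\sum_j\lambda_j=1$, the total variation obeys $\|\mu\|\le9$. Take $\nu_1\doteq(|\mu|+\mu/2)/\|\mu\|$ and $\nu_0\doteq(|\mu|-\mu/2)/\|\mu\|$.

Applying $\mu$ to the degree-$k$ polynomial $u\mapsto\frac z{u+z}\big(1-\prod_j\frac{y_j-u}{y_j+z}\big)$ gives
$$\int\frac u{u+z}\,\mathrm d\mu(u)=\prod_j\frac{y_j}{y_j+z}\ge e^{-z\sum_j1/y_j}\ge e^{-4z/b}.$$
Integrating against $\sigma$ proves item 1, by (4).

For item 2, expand $\binom mxu^x(1-u)^{m-x}=\sum_n(-1)^{n-x}\binom mn\binom nxu^n$. The first $k$ moments match, so
$$\|P_1-P_0\|_1\le\sum_{k<n\le m}\binom mn\Big(\frac{2k}{50m}\Big)^n\le\sum_{k<n\le m}\Big(\frac e{25}\Big)^n\le\tfrac12e^{-2k}.$$
The sums are empty if $k=m$. Finally, $P_1\le3P_0$, so $\mathrm{KL}(P_1\|P_0)\le\chi^2(P_1\|P_0)\le2\|P_1-P_0\|_1$. ∎

### A.2 Upper and Lower Bounds for Fair-PAC Learning

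We need three auxiliary results. The first is a version of the convex-set bound of Csiszár [1984].

**Lemma A.1** (Convex Chernoff Bound)**.** For a fixed hypothesis and a compact convex set $K\subseteq[0,1]^g$,
$$\mathbb P(\hat{\boldsymbol u}\in K)\le\exp\Big(-m\inf_{\boldsymbol v\in K}\sum_iI(v_i,u_i)\Big).$$

*Proof.* A $[0,1]$-valued variable $Z$ with mean $u$ obeys $\mathbb Ee^{\lambda Z}\le\exp(u(e^\lambda-1))$ for all real $\lambda$. So for every $\boldsymbol\lambda$, the probability is at most $\exp(-m\min_K\sum_i[\lambda_iv_i-u_i(e^{\lambda_i}-1)])$. The sum is linear in $\boldsymbol v$ and concave in $\boldsymbol\lambda$. The minimax theorem and $\sup_\lambda[\lambda v-u(e^\lambda-1)]=I(v,u)$ complete the proof. ∎

Because $I((1-y)u,u)\ge uy^2/2$ and $I(v,u)\ge(\sqrt v-\sqrt u)^2$, we have for $y,z\ge0$ that
$$\mathbb P\big(\hat u_i\le(1-y)u_i\big)\le e^{-mu_iy^2/2},\qquad\mathbb P\big(m(\sqrt{\hat u_i}-\sqrt{u_i})^2\ge z\big)\le2e^{-z}.\tag6$$

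The second combines the classical methods of Le Cam and Fano.

**Lemma A.2** (Planted Hypothesis)**.** Suppose $m$ samples suffice for error $\varepsilon$. Let $\nu_0,\nu_1$ be priors on $[0,1]^g$ such that, for some $t$, both $\nu_0(\mathrm W\le t)$ and $\nu_1(\mathrm W>t+\varepsilon)$ are at least $1-\delta/N$. Let $P_j$ be the law of $m$ independent $\mathrm{Bernoulli}(u_i)$ draws per group when $\boldsymbol u\sim\nu_j$. Then
$$\mathrm{KL}(P_1\|P_0)\ge\tfrac L{16},\qquad\mathrm{KL}(P_0\|P_1)\ge\tfrac18\ln\tfrac1\delta>\tfrac13.$$

*Proof.* Let a label consist of $N$ independent bits, and let hypothesis $j$ earn bit $j$. Draw the mean vector of hypothesis $j$ from $\nu_1$ and all others from $\nu_0$, independently. Call the resulting law $\mathbb Q_j$. With probability at least $1-\delta$, only $j$ is $\varepsilon$-optimal, so $\mathbb Q_j(\hat h=j)\ge1-2\delta$.

The Hellinger affinity therefore obeys $\mathrm{aff}(P_0,P_1)^2=\mathrm{aff}(\mathbb Q_1,\mathbb Q_2)\le\sqrt{8\delta}$. Since $\mathrm{aff}^2\ge e^{-\mathrm{KL}}$, both divergences are at least $\frac12\ln\frac1{8\delta}\ge\frac18\ln\frac1\delta\ge\frac12\ln2$.

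Under $P_0^{\otimes N}$, some $j$ is returned with probability at most $1/N$. Data processing gives $\mathrm{KL}(P_1\|P_0)=\mathrm{KL}(\mathbb Q_j\|P_0^{\otimes N})\ge\frac78\ln N-\ln2$. With the previous bound, $\mathrm{KL}(P_1\|P_0)\ge\frac14\ln N$. Hence $12\,\mathrm{KL}(P_1\|P_0)\ge\ln\frac N\delta\ge\frac34L$. ∎

The third shows that a good hypothesis is rarely underrated.

**Lemma A.3** (Lower Tail of Empirical Welfare)**.** Suppose $p\le0$, $\mathrm W(\boldsymbol u)=t\ge\varepsilon$, and $m\ge C(\Lambda\ln\frac1\delta+\Xi)$ with $C$ large. Then $\mathrm W(\hat{\boldsymbol u})\ge t-\theta\varepsilon/8$ with probability at least $1-\delta/2$.

*Proof.* Let $\beta\doteq\frac{\theta\varepsilon}{8t}$, $Y_i\doteq(1-\hat u_i/u_i)_+$, and $\pi_i\doteq w_i(t/u_i)^q$. The $\pi_i$ sum to 1, and $t/\mathrm W(\hat{\boldsymbol u})=\mathrm M_q(i\mapsto u_i/\hat u_i;\boldsymbol\pi)$. It suffices to bound this mean by $e^\beta$. Note that $Y_i\le\frac12$ implies $u_i/\hat u_i\le1+2Y_i$.

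*Case $q\le1$.* The power-mean inequality gives $f(w)\ge\frac1{2-w}>\varepsilon$, so $x_\varepsilon\le w$. Let $a\doteq mx_\varepsilon/8\ge\frac C8\ln\frac1\delta\ge1$. By (6) and lemma 3.3,
$$\mathbb P\big(\max_iY_i>\tfrac12\big)\le\sum_ie^{-au_i/x_\varepsilon}\le e^{-a}\sum_i\frac{w_i}w\Big(\frac{x_\varepsilon}{u_i}\Big)^a\le e^{-a}\Big(1+\frac{x_\varepsilon^a}w\Big)\le\frac\delta4.$$
Outside this event, the mean is at most $1+2\sum_i\pi_iY_i$.

Let $S\doteq\sum_i\pi_i/\sqrt{mu_i}$. By (6), $\mathbb Ee^{mu_iY_i^2/4}\le2$, so Jensen's inequality gives $\mathbb E\exp\big((\sum_i\pi_iY_i)^2/(4S^2)\big)\le2$. Thus $\sum_i\pi_iY_i\le2S\sqrt{\ln(8/\delta)}$ with probability at least $1-\delta/4$. Lemma 3.3 with exponent $q+\frac12$ gives
$$S\sqrt m\le\frac{\pi(t)}{\sqrt{x_t}}+1\le\frac{2\theta\varepsilon\sqrt\Lambda}t+4\theta\varepsilon\sqrt\Lambda\le48\beta\sqrt\Lambda,$$
using $\pi(t)\le2\theta$ and lemma 3.2 item 2. For large $C$, the mean is at most $1+\beta$.

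*Case $q>1$.* Here $\theta=\frac12$ and $\Lambda\ge w^{-1/q}/(4\varepsilon^2)$. Let $n_i\doteq mtw_i^{1/q}$, so that $mu_i=n_i\pi_i^{-1/q}\ge n_i+\frac{n_i}q\ln\frac1{\pi_i}$. Let $k_0\doteq\lfloor e^{q\varepsilon}\rfloor$. If $i$ is the $k$th lightest group, our assumption on $m$ gives
$$m\varepsilon^2w_i^{1/q}\ge\tfrac C4\left(\ln\tfrac1\delta+\ln\min\{k,k_0\}\right).$$
Call $i$ *light* if $k\le k_0$, and *heavy* otherwise. With $C'\doteq C/1024$, light groups have $n_i\beta^2\ge C'\ln\frac k\delta$. Heavy groups have $n_i\beta^2\ge C'\ln\frac1\delta$ and $n_i\beta\ge C'q$, the latter because $1+\ln k_0\ge q\varepsilon$.

By (6), a light group has $Y_i>\beta/4$ with probability at most $\delta/(16k^2)$. A heavy group has $Y_i>\frac12$ with probability at most $e^{-mu_i/8}\le\pi_i\delta/8$. These probabilities total at most $\delta/4$.

For heavy $i$, let $Z_i\doteq(e^{2qY_i}-e^{q\beta/2})_+$. Then
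$$\mathbb EZ_i\le\int_{\beta/4}^\infty2qe^{2qy-n_iy^2/2}\,\mathrm dy\le\int_{\beta/4}^\infty2qe^{-n_i\beta y/16}\,\mathrm dy=\frac{32q}{n_i\beta}e^{-n_i\beta^2/64}\le\frac{q\beta\delta}8.$$
So $\sum_{\text{heavy}}\pi_iZ_i\le q\beta/2$ with probability at least $1-\delta/4$. When none of these bounds fails, $\sum_i\pi_i(u_i/\hat u_i)^q\le e^{q\beta/2}+q\beta/2\le e^{q\beta}$. ∎

Below, $\mathrm{kl}$ denotes the Bernoulli divergence, which obeys $\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}$.

**Proof of theorem 4.2.** *Upper bound.* Let $t$ be the optimal welfare. We may assume $t>\varepsilon$. By lemma A.3, with probability at least $1-\delta/2$, an optimal hypothesis has its empirical vector in the compact convex set $K\doteq\{\boldsymbol v:\mathrm W(\boldsymbol v)\ge t-\theta\varepsilon/8\}$. By lemmata 3.4 & A.1, a hypothesis of welfare below $t-\varepsilon$ lands in $K$ with probability at most $e^{-cm\kappa/\Lambda}$. Since $\kappa\ge\ln2$, this is at most $\delta/(2N)$ at the stated sample size. A union bound shows that every empirical maximizer is $\varepsilon$-optimal.

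*Lower bound, first term.* Apply lemma A.2 to point masses at $\langle1,\dots,1,x\rangle$ and $\langle1,\dots,1,y\rangle$, where $f(x)-f(y)>\varepsilon$. This gives $m\,\mathrm{kl}(x\|y)\ge L/16$ and $m\,\mathrm{kl}(y\|x)\ge\frac18\ln\frac1\delta$. Recall that $\Lambda=\tau^2/(\varepsilon^2x_\tau)$.

If $\tau\ge12\varepsilon$, then $\pi(\tau)=\frac12$, and concavity gives $f'\ge\tau/(2x_\tau)$ on $(0,x_\tau]$. Take $y=x_\tau/4$ and $x=y+3\varepsilon x_\tau/\tau\le x_\tau/2$. The welfare gap is at least $\frac32\varepsilon$, and $\mathrm{kl}(x\|y)\le48/\Lambda$. So $m\ge c\Lambda L$, which suffices.

If $\tau<12\varepsilon$, then $x_\varepsilon\le144/\Lambda$. Take $x=x_{(1+2\theta)\varepsilon}\le2\varepsilon$ and $y=x_{\theta\varepsilon}$. Lemma 3.2 item 4 gives
$$\mathrm{kl}(x\|y)\le x\ln\tfrac xy\le e^4x_\varepsilon(\kappa+4),\qquad\mathrm{kl}(y\|x)\le-\ln(1-x)\le2e^4x_\varepsilon.$$
Hence $m\ge c\Lambda(\ln N)/\kappa$ and $m\ge c\Lambda\ln\frac1\delta$.

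*Lower bound, second term.* Fix $2\le k\le\min\{g,e^{q\varepsilon}\}$. Let $\nu_1$ set $u_i=\frac12w_i^{1/q}$ on the $k$ lightest groups and $u_i=1$ elsewhere. Then $\mathrm W^{-q}\le2^qk+1\le2^qk^2$, so $\mathrm W\ge\frac12e^{-2\varepsilon}\ge\frac12-\varepsilon$. Let $\nu_0$ multiply one of these $k$ coordinates, chosen uniformly, by $1-6\varepsilon$. That coordinate alone forces $\mathrm W\le\frac12-3\varepsilon$.

The $k$ likelihood ratios are independent under $P_1$, so
$$\tfrac13\le\mathrm{KL}(P_0\|P_1)\le\chi^2(P_0\|P_1)\le\tfrac1k\left(\exp\big(36m\varepsilon^2w_{(k)}^{1/q}\big)-1\right).$$
Since $\ln(1+k/3)\ge c\ln k$, maximizing over $k$ gives $m\ge c\,\Xi$. ∎

**Proof of theorem 4.3.** Set $w_i\doteq0$ for $i>g$. We use two deterministic facts. First, taking $t_i=1/m$ on $L$ coordinates gives
$$\Phi_2\ge m^{-p}\sum_{i=2}^{L+1}w_i.\tag7$$
Second, let $G_n\doteq\sum_{i>n/2}w_i(L/i)^{1/4}$. The summands decrease, so $G_n\ge\frac i2w_i(L/i)^{1/4}$ for $i>n$. Using this to bound one factor of $w_i$,
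$$L\sum_{i>n}w_i^2\sqrt{i/L}\le2G_n\sum_{i>n}w_i(L/i)^{1/4}\le2G_n^2.\tag8$$

*Upper bound.* This part holds for any integer $L\ge\ln\frac N\delta$. Fix $h$, and write
$$\hat u_i=X_i/m,\qquad\rho_i\doteq(\sqrt{\hat u_i}-\sqrt{u_i})^2,\qquad V_i\doteq\hat u_i^p-u_i^p,\qquad\Delta_i\doteq\psi_{\lceil\ell_i/12\rceil}(X_i)-\hat u_i^p.$$
Then $|V_i|\le2\rho_i^s$, and $\mathbb Ee^{m\rho_i/2}\le3$ by (6). The unclipped sum in (2) has error $\sum_{i\ge2}w_i(V_i+\Delta_i)$. By lemma 3.5 and (7), the expectation of this error has magnitude at most $C(\Phi_2+\Phi_3)$. We bound its two fluctuating parts in turn.

For $i\ge2$, let $\lambda\doteq L/\Phi_2$ and $b_i\doteq\max_{t\in[0,1]}(\lambda w_it^s-mt)>0$. If the maximizers $t_i$ sum to $rL/m$, then rescaling them shows $\sum_{i\ge2}w_it_i^s\le\max\{1,r\}\Phi_2$. Hence $\sum_{i\ge2}b_i\le L\max\{1,r\}-Lr\le L$.

We claim that $Z_i\doteq\lambda w_iV_i/4$ obeys $\ln\mathbb Ee^{\pm(Z_i-\mathbb EZ_i)}\le Cb_i$.

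- If $b_i\ge1$, use $|Z_i|\le(b_i+m\rho_i)/2$ to get $\mathbb Ee^{\pm(Z_i-\mathbb EZ_i)}\le(\mathbb Ee^{|Z_i|})^2\le9e^{b_i}$.
- If $b_i<1$, let $a\doteq\lambda w_im^{-s}$. Then $b_i\ge a\sqrt z-z$ for $z\in[0,1]$. Taking $z=1$ gives $a\le2$, and taking $z=a^2/4$ gives $b_i\ge a^2/4$. So $Z_i^2\le b_i(1+m\rho_i)$, and $\mathbb Ee^{Z_i^2/(2b_i)}\le3\sqrt e$. Thus $Z_i-\mathbb EZ_i$ is sub-Gaussian with variance proxy $Cb_i$ [Vershynin, 2018, sections 2.5–2.6].

A Chernoff bound now gives $|\sum_{i\ge2}w_i(V_i-\mathbb EV_i)|\le C\Phi_2$, except with probability $2e^{-2L}$.

If $p=1$, each $\Delta_i=0$. Otherwise lemma 3.5 gives $|\Delta_i|\le Cm^{-p}\max\{1,i/L\}^{1/4}$. Bound the terms $i\le L$ by (7), and the rest by Hoeffding's inequality and (8). Except with probability $2e^{-2L}$,
$$\Big|\sum_{i\ge2}w_i(\Delta_i-\mathbb E\Delta_i)\Big|\le C\Phi_2+Cm^{-p}G_L\le C'(\Phi_2+\Phi_3).$$
The last step uses (7), and $(L/i)^{1/4}\le4/\ell_i$ for $i>L$.

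Clipping cannot increase the error, and $y\mapsto y^{1/p}$ is $\frac1p$-Lipschitz on $[0,1]$. With $F\doteq\sum_{i\ge2}w_iu_i^p\le1-w_1$, we conclude that $\hat{\mathrm W}(h)$ is within $\frac Cp(\Phi_2+\Phi_3)$ of $(w_1\hat u_1^p+F)^{1/p}$.

It remains to treat group 1. By (6), $\rho_1\le2\eta$ except with probability $2e^{-2L}$. Also,
$$\frac{\mathrm d}{\mathrm dy}(w_1y^{2p}+F)^{1/p}\le2^{1/p}w_1\left(y+(1-w_1)^{\frac1p-1}y^{2p-1}\right).$$
Integrating between $\sqrt{u_1}$ and $\sqrt{\hat u_1}$ shows that replacing $\hat u_1$ by $u_1$ changes the value by at most $C_p\Phi_1$. The change is also at most $|V_1|/p\le C\eta^s/p$.

Over all $h$, the failure probability is at most $6Ne^{-2L}\le\delta$. Every maximizer of (2) loses at most twice the uniform estimation error. This proves the upper bound of item 1. Item 2 follows because $\Phi_2,\Phi_3\le(L/m)^s$.

*Lower bound for $\Phi_1$ and $\Phi_2$.* For $t\in[0,1]$, the pairs of means $(\frac12+\frac{\sqrt t}{10},\frac12)$ and $(\frac t{20},\frac t{40})$ each have $\mathrm{kl}\le t/20$. They separate $u^p$ by at least $c_p\sqrt t$ and $c_pt^p$, respectively. Assign such pairs to some groups with $\sum_it_i\le L/m$, and give the other groups utility 1. The total divergence is below $L/16$, so by lemma A.2, $\varepsilon^\star(m)$ is at least the resulting welfare gap.

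First perturb only group 1, with $t=\eta$. The first pair gives gap at least $w_1\sqrt\eta/10$, since $\partial\mathrm W/\partial u_1=w_1(\mathrm W/u_1)^{1-p}\ge w_1$. The second gives at least $c_pw_1(1-w_1)^{1/p-1}\eta^p$, since $\mathrm W^p\ge1-w_1$. Together these show $\varepsilon^\star\ge c_p\Phi_1$.

From now on we perturb only even-indexed groups. Then $\mathrm W^p\ge\frac12$, so a gap in $\mathrm W^p$ yields a gap in $\mathrm W$ at least $c_p$ times as large. By rearrangement, $\Phi_2$ has a maximizer with $t_2\ge t_3\ge\cdots$, and even indices carry at least half its value. Using the first pair if $p\ge\frac12$, and the second otherwise, gives $\varepsilon^\star\ge c_p\Phi_2$.

*Lower bound for $\Phi_3$.* Suppose $p<1$, and let $A>16$ be an even integer, chosen below in terms of $p$. We may assume $\Phi_3\ge2A\Phi_2$, as otherwise the previous bound suffices. By (7), indices $L<i\le AL+1$ contribute at most $A\Phi_2$ to $\Phi_3$. Since the summands decrease, even indices $i>AL$ contribute at least $\Phi_3/4$.

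Give these groups independent priors from lemma 3.6 with $k_i\doteq\lceil\ell_i\rceil$, and give all others utility 1. Group $i$ contributes divergence zero if $\ell_i=m$, and at most $e^{-2k_i}\le(L/i)^2$ otherwise. The total is at most $L/A<L/16$.

The prior means of $\mathrm W^p$ differ by at least $c_p\Phi_3$, with $c_p$ independent of $A$. Each perturbed $u_i^p$ lies in $[0,8m^{-p}(i/L)^{1/4}]$. By Hoeffding's inequality and (8), under either prior, with probability at least $1-e^{-L}\ge1-\delta/N$,
$$|\mathrm W^p-\mathbb E\mathrm W^p|\le Cm^{-p}G_{AL}\le C'A^{-1/8}\Phi_3.$$
The last step uses $(L/i)^{1/4}\le8(2/A)^{1/8}/\ell_i$ for $i>AL/2$. Choose $A$ so that $C'A^{-1/8}\le c_p/3$. The priors then separate $\mathrm W^p$ by $c_p\Phi_3/3$, and lemma A.2 gives $\varepsilon^\star\ge c_p'\Phi_3$. ∎

**Proof of corollary 4.4.** Concavity gives $\Phi_2\asymp\min\{1,\frac L{gm}\}^s$, and $\Phi_1\le2\Phi_2$. We have $\ell_g\le\ell_i(1+\ln\frac gi)$, and the last factor averages to at most 2 over $i$. So $\Phi_3\le2(m\ell_g)^{-p}$. Conversely, $(m\ell_g)^{-p}$ is at most $2\Phi_3$ if $g\ge2L$, and at most $C\Phi_2$ otherwise. Hence
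$$\varepsilon^\star(m)\asymp_p\min\left\{1,\tfrac L{gm}\right\}^s+\big(m\ln(e+g/L)\big)^{-p}+m^{-2p}.$$
Solving for $m$ term by term gives the result. ∎

**Proof of theorem 4.5.** Round utilities with uniform thresholds, as in section 4. By the definition of pseudo-dimension, the resulting binary class has VC dimension at most $d$. Run EWM if $p\le0$, and otherwise maximize (2) with $L=C_1L_m$, for a large absolute integer $C_1$. Both scores depend only on the counts $X_i(h)$. We analyze them with a ghost sample.

First, $\|\boldsymbol u-\boldsymbol v\|_\infty\le\gamma$ implies $|\mathrm W(\boldsymbol u)-\mathrm W(\boldsymbol v)|\le\varepsilon_0$. For $p>0$, the difference is at most $\gamma^p/p$. For $p\le0$, if $\mathrm W(\boldsymbol u)\ge\varepsilon_0$, then lemma 3.3 gives $v_i\ge(1-\varepsilon_0)u_i$ for all $i$, so $\mathrm W(\boldsymbol v)\ge\mathrm W(\boldsymbol u)-\varepsilon_0$. This inequality is trivial if $\mathrm W(\boldsymbol u)<\varepsilon_0$, and symmetry completes the claim.

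Draw $M\doteq\lceil\max\{2gm^2,\,C(d+\ln\frac g\delta)/\gamma^2\}\rceil$ ghost points per group. By the VC theorem [Shalev-Shwartz and Ben-David, 2014, thm. 6.8], all ghost means are within $\gamma$ of the true means with probability at least $1-\delta/4$. By Sauer's lemma, the class has $N\le(egM/d)^d$ behaviors on these points. Either hypothesis of the theorem forces $\ln\frac1\delta\le gm$, since $\Lambda\ge1$, and $L_m>gm$ would give $\Phi\ge1$. Hence $\ln\frac{4N}\delta\le C_1L_m$.

Now resample $m$ points per group, with replacement, from the ghost points. Apply the finite-class upper bounds to the ghost distributions, with error $\varepsilon-2\varepsilon_0$ and failure probability $\delta/4$. The sample size is adequate in both cases.

- For $p\le0$, this change of error increases $\Lambda$ by a factor of at most 4 (lemma 3.2 item 3), and $\Xi$ by a factor of at most 2.
- For $p>0$, the definition of $\Phi$ gives $\Phi(m,C_1L_m)\le C_1\Phi(m,L_m)$.

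So, with probability at least $1-\delta/2$, every maximizer of the score is $\varepsilon$-optimal for the true distributions.

With probability at least $1-gm^2/M\ge\frac12$, no ghost index is drawn twice. Conditioned on this event, the resample is an i.i.d. sample from $\mathcal D_{1:g}$, and the failure probability is at most $\delta$. ∎
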